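# A square-root law for robust computation in dynamical systems with symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks can simulate automata in real time by storing strings in the digits of real numbers, but the classical constructions need exact weights. We ask what symbolic computation costs when the equations of motion fluctuate and only a symmetry remains exact. We consider smooth systems on a compact convex region, equivariant under a compact linear group, and subject to every time-dependent perturbation that is equivariant and small in $C^r$. We first show that observing such a system for time $T$ at fixed resolution reliably reveals at most $O(\sqrt T)$ bits of its initial state, whatever the group, the dimension and the encoding. We then show that this bound is attained. For a suitable finite group and $r=3$, a polynomial flow simulates $T$ steps of any given multi-stack machine on input $w$ in time $O((T+|w|)^2)$, under all such perturbations. Flows with abelian symmetry reveal only $O(\log T)$ bits. We present two examples: i) the read-out of $n$ symbols from a stack, whose optimal time in this model is $\Theta(n^2)$, and ii) a Turing-universal network of $\tanh$ units whose shared weights may change arbitrarily at every step within a fixed open set.

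## 1. Introduction

How a continuous neural substrate can manipulate discrete symbols is a long-standing question in neuroscience and in the theory of computation. One constructive answer is Gödel encoding, which stores a string in the digits of a real number. Moore (1990) used it to embed Turing machines in low-dimensional dynamics, and Siegelmann and Sontag (1995) used it to embed them in recurrent networks. Carmantini et al. (2017) developed it into a modular design method, in which an automaton is written as a versatile shift, encoded as a piecewise affine map, and compiled into a network that simulates it in real time. They noted the sensitivity of these networks to noise, and suggested heteroclinic dynamics as a route to continuous time.

Such constructions need exact parameters, because a pop must undo a push down to the last digit. If a bounded state can be displaced by a fixed amount in any direction, only finite-state computation survives (Casey, 1996; Maass and Orponen, 1998; see also Asarin and Bouajjani, 2001). Robust simulations exist on unbounded spaces (Graça et al., 2008; Graça and Zhong, 2024). On compact spaces there are universal polynomial flows (Cardona et al., 2022), but Moore (1998) conjectured that universality is neither stable nor generic. In that direction, Cotler and Rezchikov (2024) excluded robust universality for Axiom A systems, and Rojas and Yampolsky (2026) showed that universality has measure zero in the logistic family.

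Between exact equations and arbitrary errors lies a natural case: the equations are uncertain, but their symmetry is not. This is the setting of symmetric pattern generators (Golubitsky et al., 1999), of robust heteroclinic cycles (Krupa, 1997), and of networks whose weights are shared under a group (Cohen and Welling, 2016). The finite-state argument fails here, since a symmetric perturbation cannot move a nearly symmetric state freely. It is therefore natural to ask whether symmetry can protect a Gödel encoding, and whether it can do so in real time.

The present work answers both questions for worst-case, time-dependent perturbations on a compact convex region. Symmetry can protect universal computation, and the worst-case slowdown is exactly quadratic.

- For every compact linear group, at most $O(\sqrt T)$ bits can be reliably read from the system in time $T$ (Theorem 1). This assumes that all $C^r$-small equivariant perturbations are allowed.
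- For a suitable finite group, every multi-stack machine is simulated in quadratic time under all $C^3$-small equivariant perturbations (Theorem 2).
- Flows with abelian symmetry yield only $O(\log T)$ bits (Proposition 3).

To prove the first result we cut a trajectory into $\sqrt T$ blocks, and summarize each block by one polynomial equation of bounded degree. A geometric lemma then shows that any sufficiently large set of initial states contains one that can imitate another. The lemma adapts the method of extremal curves of D'Acunto and Kurdyka (2006), and is related to the quantitative Sard theorem of Yomdin (1983).

For the second result we store the Gödel numbers in the direction of a very small vector in an irreducible representation. By Schur's lemma, perturbations leave this direction unchanged to first order. The same principle underlies noiseless subsystems in quantum information (Knill et al., 2000). The finite control is an excitable network in the spirit of Ashwin and Postlethwaite (2016).

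Two examples follow the main results. The first shows that the two bounds meet for a single stack. The second transfers the construction to a standard first-order recurrent network.

## 2. Methods

We first define the model (Section 2.1) and develop the tools for the upper bound (Section 2.2). We then describe the protected encoding (Section 2.3) and the network that operates on it (Section 2.4). The letter $C$ denotes constants, which may change from line to line.

### 2.1. Symmetric Systems and Their Capacity

Let $\Gamma$ be a compact group acting orthogonally on $\mathbb R^d$. Let $X$ be a compact, convex, invariant set with non-empty interior. A map $f$ is *equivariant* if $f(\gamma x)=\gamma f(x)$ for all $\gamma\in\Gamma$. Fix an integer $r\ge1$, an equivariant $C^r$ map $f$ defined near $X$, and $\varepsilon>0$.

A *fluctuation* is a family $\xi_t$ of equivariant maps, measurable in $t$, with $\|\xi_t\|_{C^r(X)}\le\varepsilon$. An *$\varepsilon$-trajectory* is a solution, for some fluctuation, of

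$$\dot x=f(x)+\xi_t(x)\quad\text{(flows)},\qquad x_{t+1}=f(x_t)+\xi_t(x_t)\quad\text{(maps)}.$$

We always assume that $\varepsilon$-trajectories starting in $X$ stay in $X$.

Fix a resolution $0<\rho\le1$. A subset of $X$ is *legible in time $T$* if any two $\varepsilon$-trajectories starting at distinct points of it are more than $\rho$ apart at some time in $[0,T]$. The *capacity* $\operatorname{cap}(T)$ is the binary logarithm of the largest size of such a set.

Legibility is necessary for any observer to identify the initial state from a record of the trajectory that is accurate to within $\rho$. The definition places no restriction on the encoding or on the observer's computing power.

### 2.2. Trajectories as Algebraic Objects

#### 2.2.1. Summarizing a Block of Time

The equivariant polynomial maps form a finitely generated module over the invariant polynomials (Golubitsky et al., 1988, Chapter XII, §5). Let $P_1(x)=x,P_2,\dots,P_k$ be generators, and let $P(x)$ be the matrix with these columns.

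Approximating $f$ by a polynomial and averaging over $\Gamma$ uses up at most half of $\varepsilon$. For upper bounds on capacity we may therefore assume

$$f(x)=P(x)\alpha(x)$$

with $\alpha$ polynomial. Adding a sufficiently small vector $e(t)\in\mathbb R^k$ to $\alpha$ is then a fluctuation.

Consider a flow $\varphi_t$. Each map $DP_i\cdot P_j$ is equivariant and polynomial, so it is a combination of the generators with polynomial coefficients. Hence there is a polynomial matrix $K(x,a)$ such that, along any solution of $\dot x=P(x)a(t)$,

$$\tfrac{d}{dt}P(x)=P(x)K(x,a).$$

If $\dot M=MK$ and $M(0)=I$, it follows that

$$P(x(t))=P(x(0))M(t),\qquad x(t)=x(0)+P(x(0))\int_0^tM(s)a(s)\,ds.\tag{1}$$

For the unperturbed flow, write $\beta_t(x)$ for the last integral, so that $\varphi_t(x)=x+P(x)\beta_t(x)$. By Grönwall's inequality, the norms of $M^{\pm1}$ and $\beta_t$ are at most $e^{Ct}$ for $t\ge1$. So are the Lipschitz constants of $\varphi_t$ and $\beta_t$ on $X$.

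**Lemma 1.** *There is a constant $C$ with the following property. Let $B\ge2$ and $\eta\le e^{-CB}$. Let $x,x'\in X$ and $b'\in\mathbb R^k$ satisfy $|x'-x|\le\eta$ and $|b'-\beta_B(x)|\le\eta$. Then some $\varepsilon$-trajectory from $x'$ reaches $x'+P(x')b'$ at time $B$, staying within $e^{CB}\eta$ of $\varphi_t(x)$.*

*Proof.* We first steer for one unit of time. Given $x_0\in X$ and a small $v\in\mathbb R^k$, solve

$$\dot x=P(x)a,\qquad \dot N=NK(x,a),\qquad a=N^{-1}\big(\dot\beta_t(x_0)+v\big)$$

on $[0,1]$, with $x(0)=x_0$ and $N(0)=I$. For $v=0$ this gives the unperturbed solution. By smooth dependence on $v$, we have $a-\alpha(x)=O(|v|)$ and $x(t)-\varphi_t(x_0)=O(|v|)$, uniformly in $x_0$. By (1), $x(1)=\varphi_1(x_0)+P(x_0)v$.

Now follow the unperturbed flow from $x'$ for time $B-1$, arriving at a point $x_0$ with $P(x_0)=P(x')M$. Steer with $v=M^{-1}(b'-\beta_B(x'))$, whose norm is at most $e^{O(B)}\eta$. The endpoint is

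$$\varphi_B(x')+P(x')\big(b'-\beta_B(x')\big)=x'+P(x')b'.$$

The distance bound follows from the Lipschitz estimates. ∎

#### 2.2.2. A Lifting Lemma

A semialgebraic set has *complexity at most $\Delta$* if it is a Boolean combination of sign conditions on at most $\Delta$ polynomials of degree at most $\Delta$. The complexity of a function is that of its graph. We use two standard bounds, valid for arbitrary real coefficients (Basu et al., 2006, Chapters 5 and 11, and Theorem 14.16).

- **(S1)** In a bounded number of variables, a first-order formula of bounded length applied to sets of complexity $\Delta\ge2$ defines a set of complexity $\Delta^{O(1)}$. A set of complexity $\Delta$ splits into $\Delta^{O(1)}$ cells of complexity $\Delta^{O(1)}$. Each cell is the graph of a continuous map over an open subset of a coordinate subspace.
- **(S2)** If a subset of $\mathbb R^n$ is defined by two polynomials of bounded degree, its projection to a bounded number of coordinates has complexity $2^{O(n)}$.

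We also use the following elementary facts about semialgebraic sets. The boundary of a subset of $\mathbb R^e$ has dimension less than $e$. The frontier $\overline A\setminus A$ has smaller dimension than $A$. A function on an open set is $C^1$ off a set of smaller dimension. A bounded arc has finite length and a limit at each end.

**Lemma 2.** *For all $d,D$ there is $c$ with the following property. Let $H:\mathbb R^n\to\mathbb R^{n'}$ be polynomial of degree at most $D$, and let $\pi:\mathbb R^n\to\mathbb R^d$ be a coordinate projection. Suppose $(DH(\omega),\pi)$ is surjective at every point $\omega$ of $Z=H^{-1}(0)$. Let $R\ge2$ and $0<\eta\le1$.*

*Then any set of more than $(2^nR/\eta)^c$ points of $Z$ of norm at most $R-1$ contains distinct points $\omega,\tilde\omega$ such that*

$$|\omega'-\omega|\le\eta\quad\text{and}\quad\pi\omega'=\pi\tilde\omega\qquad\text{for some }\omega'\in Z.$$

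The important feature is that the exponent $c$ does not depend on $n$.

*Proof.* **The cost of a path.** For $\omega\in Z$ and $v\in\mathbb R^d$, let $u(\omega,v)$ be the shortest vector in $\ker DH(\omega)$ that projects to $v$. It is smooth in $\omega$ and linear in $v$. Let $Z_R=\{\omega\in Z:|\omega|\le R\}$, and put

$$N(x,v)=\max\{|u(\omega,v)|:\omega\in Z_R,\ \pi\omega=x\},$$

with value $0$ if there is no such $\omega$. The *cost* of an absolutely continuous path $x(t)$ is $\int N(x,\dot x)\,dt$.

Suppose that $\omega\in Z$, $|\omega|\le R-1$, and a path from $\pi\omega$ has cost less than $\eta$. The solution of $\dot\omega=u(\omega,\dot x)$ lies in $Z$ above this path. Its speed is at most $N(x,\dot x)$ while it remains in $Z_R$. It therefore never leaves $Z_R$, and it ends within $\eta$ of $\omega$.

It now suffices to find at most $(2^nR/\eta)^c$ points such that every point of $[-R,R]^d$ is joined to one of them at cost at most $\eta/3$. The pigeonhole principle then gives $\omega\ne\tilde\omega$ whose projections are joined at cost at most $2\eta/3$.

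**Reduction of dimension.** We prove the following claim. Let $A\subset[-R,R]^d$ have dimension $e\ge1$ and complexity $\Delta$. Then there is $A'\subset[-R,R]^d$, of dimension less than $e$ and complexity $(\Delta2^nR/\eta)^{O(1)}$, to which every point of $A$ is joined at cost at most $\eta/(3d)$. Starting from the cube, at most $d$ applications give a finite set, and (S1) bounds its size as required.

By (S1) we may take $A$ to be a cell $g(\Omega)$, where $\Omega\subset\mathbb R^e$ is bounded and open. Let $t$ be the last coordinate on $\Omega$, and let $\Omega_1$ be the open set on which $g$ is $C^1$. For $p\in\Omega_1$, let $K_p$ be the compact set of points attaining the maximum in $N(g(p),\partial_tg(p))$. Put $\Omega_2=\{p\in\Omega_1:K_p\ne\emptyset\}$.

Almost every linear functional has a unique maximizer on a given non-empty compact set. By Fubini's theorem, some functional $\lambda$ has a unique maximizer $\omega(p)$ on $K_p$ for almost every $p\in\Omega_2$. Let $\Omega_3$ be the open set on which $\omega(p)$ is defined and $C^1$. Then $\Omega\setminus\Omega_1$ and $\Omega_2\setminus\Omega_3$ have empty interior.

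**Complexity of the extremal point.** For $i\le n$, consider

$$S_i=\big\{(\pi\omega,\,v,\,|u(\omega,v)|^2,\,\lambda(\omega),\,\omega_i):\omega\in Z_R,\ v\in\mathbb R^d\big\}\subset\mathbb R^{2d+3}.$$

The vector $u(\omega,v)$ is characterized by the equations

$$DH(\omega)u=0,\qquad \pi u=v,\qquad u=DH(\omega)^{\mathsf T}\mu+\pi^{\mathsf T}\mu'$$

for some multipliers $\mu,\mu'$. Combine all equations defining $S_i$ into a single sum of squares. Together with $|\omega|^2\le R^2$, this exhibits $S_i$ as a projection of the kind in (S2), from $O(n)$ variables. Thus $S_i$ has complexity $2^{O(n)}$.

The largest and smallest values of $\omega_i$ among the $\lambda$-maximizers on $K_p$ are defined from $S_i$ and $g$ by formulas of bounded length. By (S1), the sets $\Omega_1,\Omega_2,\Omega_3$ and each function $\omega_i(p)$ therefore have complexity $(\Delta2^n)^{O(1)}$.

**Cutting the cell.** Put $\theta=\eta/(3dn)$. Let $\mathcal B$ be the union of the boundaries in $\mathbb R^e$ of $\Omega,\Omega_1,\Omega_2,\Omega_3$ and of the sets

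$$\{p\in\Omega_3:\partial_t\omega_i(p)>0\},\qquad\{p\in\Omega_3:\omega_i(p)>j\theta\},$$

for $i\le n$ and integers $|j|\le R/\theta+1$. Define

$$A'=g(\mathcal B\cap\Omega)\cup(\overline A\setminus A).$$

This set has the required dimension and complexity.

From any $p\in\Omega\setminus\mathcal B$, increase $t$ until $\mathcal B$ is first reached. The half-open segment traversed lies in $\Omega_1$, and its image under $g$ ends in $A'$. Either the segment misses $\Omega_2$, in which case its image has cost zero, or it lies in $\Omega_3$.

In the second case, $\partial_t\omega$ is tangent to $Z$ and projects to $\partial_tg$. Consequently

$$N(g,\partial_tg)=|u(\omega,\partial_tg)|\le|\partial_t\omega|.$$

Along the segment, each $\omega_i$ is monotone and stays in an interval of length $\theta$. The cost is thus at most $n\theta=\eta/(3d)$, which proves the claim. ∎

### 2.3. A Gödel Encoding Protected by Symmetry

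#### 2.3.1. Stack Operations as Linear Maps

A *$\nu$-stack machine* has a deterministic finite control and $\nu$ stacks over $\{0,1\}$. Its input $w$ is placed on the first stack. In one step it inspects the top of each stack, or finds it empty. It then changes state and pushes or pops at most one symbol on each stack. These machines simulate multitape Turing machines with constant delay. They do the same for versatile shifts on eventually blank sequences.

Encode a stack, top symbol first, by

$$\psi(\text{empty})=\tfrac18,\qquad\psi(av)=\tfrac18\big(3+3a+\psi(v)\big).$$

The thresholds $1/4$ and $5/8$ distinguish the three cases (empty, top $0$, top $1$) with margin $1/8$. Put $n=\nu+2$. The stacks after $t$ steps are represented by

$$u=(u_0,u_1,\dots,u_\nu,u_*)=\big(1,\psi(\text{stack }1),\dots,\psi(\text{stack }\nu),e^{-\ell_t}\big)\in\mathbb R^n,$$

where $\ell_t=(t+|w|+t_0)\log8$ and $t_0$ is a large integer. The last coordinate tells the network how much precision it currently needs.

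Let $\mathcal A$ consist of the linear maps that push a symbol on a stack, the map dividing $u_*$ by $8$, and all their inverses. Pops are among these inverses.

We shall test the functionals $u_i-u_0/4$ and $u_i-5u_0/8$ for $1\le i\le\nu$, and also $u_*$ and $u_0$. For each such $\lambda$, let $A_\lambda^\pm u=u\pm\lambda(u)e_0$, where $e_0$ is the first basis vector. Each $A_\lambda^+$ is invertible, and

$$|A_\lambda^+u|^2-|A_\lambda^-u|^2=4u_0\lambda(u).$$

Write vectors of $\mathbb R^{3n}$ as $c=(c^0,c^1,c^2)$, and call the superscript the *colour* of a coordinate. Let $\mathcal M$ be the finite family of rational matrices

$$M_Ac=(Ac^0,0,0),\qquad M_\lambda c=(A_\lambda^+c^0,A_\lambda^-c^0,A_\lambda^-c^0),$$

where $A$ ranges over $\mathcal A$ and the matrices $(A_\lambda^+)^{-1}$.

#### 2.3.2. Linear Maps as Projections

Let $\zeta=e^{2\pi i/3}$, and regard $\mathbb C^N$ as a real Euclidean space. A *frame* $F$ is a list of vectors $v_1,\dots,v_{3n}\in\{0,\pm1\}^N$ with disjoint supports of equal size $s$. If $g_j$ is the colour of coordinate $j$, the frame defines an isometric embedding

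$$E_Fc=s^{-1/2}\sum_jc_j\zeta^{g_j}v_j.$$

Its image is a real subspace $W_F$.

We choose a base frame $F_0$, with embedding $E_0$, and two frames $F_M,F'_M$ for each $M\in\mathcal M$. We require the matrices

$$E_{F_M}^{\mathsf T}E_0,\qquad E_{F'_M}^{\mathsf T}E_{F_M},\qquad E_0^{\mathsf T}E_{F'_M}\tag{2}$$

to be positive multiples of $M$, $I$ and $I$ respectively. Three successive orthogonal projections then send $E_0c$ to a positive multiple of $E_0Mc$.

Such frames exist. For frames $(v_j)$ and $(v'_i)$, the relevant matrix entry is $\langle v'_i,v_j\rangle/s$ if $g_i=g_j$, and $-\langle v'_i,v_j\rangle/(2s)$ otherwise. After clearing denominators, (2) prescribes finitely many integer inner products. Realize each by fresh coordinates shared by the two vectors concerned, with suitable signs. Then pad every support with private coordinates to a common size $s$, chosen to be a square. This determines $N$.

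Put $Q(y)=\sum_iy_i^2$. Since $\zeta+\zeta^2=-1$,

$$Q\big(E_0M_\lambda(u,0,0)\big)=4u_0\lambda(u).\tag{3}$$

Next, let $\Theta$ be a real-linear map of $\mathbb C$, applied to every coordinate of $\mathbb C^N$. For $M=M_A$, the inner products between the vectors of $F_M$ and $F_0$ vanish unless both vectors have colour $0$. Therefore

$$E_{F_M}^{\mathsf T}\Theta E_0=\operatorname{Re}\Theta(1)\;E_{F_M}^{\mathsf T}E_0.\tag{4}$$

Identity (3) will let the network perform a test. Identity (4) will remove the disturbance that the test causes.

### 2.4. Network Architecture and Dynamics

#### 2.4.1. Units and Equations

Let $G=B_N\times S_3$. Here $B_N$ acts on $\mathbb C^N$ by signed permutations, and $S_3$ is generated by $y\mapsto\zeta y$ and $y\mapsto\bar y$. All the subspaces $W_F$ lie in one finite orbit $\mathcal W$ of $G$. The network has five kinds of variables.

| Variables | Role | Action of $G$ |
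|---|---|---|
| $y\in\mathbb C^N$ | data | as above |
| $z\in\mathbb C$ | read-out | $B_N$ acts trivially; $S_3$ by $z\mapsto\zeta^2z$ and $z\mapsto\bar z$ |
| $p_{F,W}\in\mathbb R$, for each chosen frame $F$ and $W\in\mathcal W$ | pointers | permutes the index $W$ |
| $a_1,a_2,a_3\in\mathbb R$ | clocks | trivial |
| $h_q\in\mathbb R$, for each phase $q$ | control | trivial |

The group $\Gamma$ is generated by $G$ and the sign changes of individual pointers and clocks. It depends only on $\nu$. Within a family $p_F$, we call $p_{F,W_F}$ the *proper* pointer and the others *spare*.

The *phases* are the vertices of a finite directed graph, specified in Section 2.4.3, with no cycles of length one or two. Each phase $q$ prescribes a vector of rates $\mathbf r(q)$. Each edge $q\to q'$ carries a smooth invariant *guard* $\chi_{qq'}$ with values in $[0,1]$.

Let $S$ be a smooth non-decreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The rates in force are $\sum_qS(10h_q-3)\,\mathbf r(q)$. With $\Pi_W$ the orthogonal projection onto $W$, the equations are

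$$\begin{aligned}
\dot y&=(r_y-|y|^2)y-\sum_{F,W}p_{F,W}^2(I-\Pi_W)y,\\
\dot z&=(r_z-|z|^2)z+Q(y),\\
\dot p_{F,W}&=(r_F+p_{F,W}^2-2|p_F|^2)\,p_{F,W},\\
\dot a_i&=(r_i-a_i^2)a_i,\\
\dot h_q&=-h_q+S\Big(S(10h_q-1)+\sum_{q'\to q}S(10h_{q'}-3)\chi_{q'q}-D\sum_{q\to q'}S(10h_{q'}-5)\Big),
\end{aligned}\tag{5}$$

where $D$ is an integer larger than every in-degree.

This vector field is smooth and equivariant. It points strictly inward on an invariant product $X$ of balls and intervals: take $h_q\in[-1,2]$, large radii for $y$, the pointers and the clocks, and then a large radius for $z$.

For the rest of Section 2.4 we take $r=3$. Constants depend on (5), but not on $\varepsilon$, $t_0$, the input or the time.

#### 2.4.2. What a Fluctuation Can Do

**Lemma 3.** *Let $\xi$ be equivariant with $\|\xi\|_{C^3(X)}\le\varepsilon\le1$. The following hold at each point of $X$.*

*(a) For each clock or pointer $x$, $|\xi_x|\le C\varepsilon|x|$.*

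*(b) Suppose all pointers except $p_{F,W}$ have modulus at most $\delta$. Then*

$$\xi_y=Ly+O(\delta+|y|+|z|)\,|y|,\qquad|\xi_z|\le C\varepsilon(\delta+|z|+|y|^2).$$

*Here $\|L\|\le C\varepsilon$, and $L$ preserves $W$ and $W^\perp$ and is scalar on $W$.*

*(c) Suppose all pointers have modulus at most $\delta$. Then*

$$\xi_y=(\alpha+\Theta)y+O(\delta+|y|)\,|y|,\qquad \xi_z=\alpha'z+\alpha''Q(y)+O(\varepsilon)\big(\delta+|z|^2+|z||y|+|y|^3\big).$$

*Here $\alpha,\alpha',\alpha''$ are real and $O(\varepsilon)$, and $\Theta$ is a real-linear map of $\mathbb C$ with $\|\Theta\|\le C\varepsilon|z|$.*

*Proof.* (a) The component $\xi_x$ is odd in $x$.

The element $-I\in B_N$ changes only $y$. Hence $\xi_y$ is odd in $y$ and $\xi_z$ is even in $y$.

(b) Set $y$, $z$ and the other pointers to zero. The resulting point $x^\circ$ is fixed by the stabilizer $G_W$ of $W$. So $L=\partial_y\xi_y(x^\circ)$ commutes with $G_W$.

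Let $(v_j)$ be a frame for $W$. The signed permutations fixing every $v_j$ have fixed space $\bigoplus_j\mathbb Cv_j$. Thus $L$ preserves this space and its orthogonal complement. Changing the sign of a single $v_j$ shows that $L$ preserves each $\mathbb Cv_j$.

The reflection of $\mathbb C$ fixing $\zeta^{g_j}$ exchanges the other two colours. Composing it with an exchange of the frame vectors of those colours gives an element of $G_W$. This element acts on $\mathbb Cv_j$ as the reflection in $\mathbb R\zeta^{g_j}v_j$, so $L$ preserves that line and its normal. The group $G_W$ permutes these $3n$ lines transitively, so $L$ is scalar on $W$.

A product of two such elements, for different colours, rotates $z$ non-trivially. Hence $\xi_z(x^\circ)=0$. Taylor's theorem now gives both estimates.

(c) Set $y$ and all pointers to zero. Then $\partial_y\xi_y$ commutes with $B_N$, so it is a real-linear map of $\mathbb C$ applied coordinatewise. When $z=0$ it also commutes with $S_3$, and so is a real scalar. This gives the first estimate.

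For the second, set the pointers to zero and expand $\xi_z$ at $(y,z)=0$. By $S_3$-equivariance, the constant term vanishes and the term linear in $z$ is a real multiple of $z$. The term quadratic in $y$ is $B_N$-invariant, hence a combination of $\sum y_i^2$, $\sum\bar y_i^2$ and $\sum|y_i|^2$. Equivariance under $S_3$ leaves only a real multiple of $Q(y)$. ∎

#### 2.4.3. The Control Layer

The control *rests in $q$* if $h_q>0.9$ and $|h_{q'}|<0.1$ for all $q'\ne q$. For small $\varepsilon$ it continues to rest there while the guards leaving $q$ vanish.

**Lemma 4.** *Suppose the control rests in $q$ and $\chi_{qq'}$ becomes positive. Suppose that, under the rates of $q$, this guard reaches $1$ in bounded time and stays there. Then the control comes to rest in $q'$ in bounded time, provided the other guards leaving $q$ and all guards leaving $q'$ vanish meanwhile. Every other control unit stays below $0.1$ in modulus.*

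*Proof.* Call the outer term $S(\cdots)$ in (5) the drive of a control unit. Until $h_{q'}=0.3$ the rates are those of $q$, so $h_{q'}$ reaches $0.3$ in bounded time. Once $h_{q'}\ge0.2$ its drive is $1$, whatever the guard does, so it passes $0.9$ in bounded time. Once $h_{q'}\ge0.6$ the drive of $h_q$ is $0$. All other drives vanish throughout. ∎

We now specify the phases. By default $r_y=0$ and $r_z=-3$. A clock or pointer family has rate $1$ from the moment it is raised until another rate is prescribed. After that, its default rate is $0$. The routines are as follows.

- RAISE$(x)$ is one phase, in which the clock or pointer family $x$ has rate $1$. Its guard is $S(16|x|^2-1)$.
- WAIT is RAISE$(a_2)$ with $a_1$ at rate $-1$, followed by RAISE$(a_1)$ with $a_2$ at rate $-1$.
- PROJECT$(F)$ is RAISE$(p_F)$, then WAIT, then WAIT with $p_F$ at rate $-4$.
- MAP$(M)$ is PROJECT$(F_M)$, PROJECT$(F'_M)$, PROJECT$(F_0)$.
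- READ is WAIT, then a phase GROW, then WAIT. In GROW we set $r_z=1$, and there are two exits, with guards $S(\pm16\operatorname{Re}z^3-1)$.
- TEST$(\lambda)$ is MAP$(M_\lambda)$, READ, MAP$(M_A)$, where $A=(A^+_\lambda)^{-1}$.

One machine step is performed by a *round*, at whose start $a_1$ and $a_3$ count as raised.

1. For each $A\in\mathcal A$, run MAP$(M_A)$ and then MAP$(M_{A^{-1}})$.
2. TEST the $2\nu$ threshold functionals.
3. Use MAP to perform the machine's stack operations and to divide $u_*$ by $8$.
4. TEST$(u_*)$, with $a_3$ at rate $-2$ during GROW. TEST$(u_0)$, with $a_3$ at rate $2$ during GROW. RAISE$(a_2)$. Then RAISE$(a_3)$ with $a_2$ at rate $-1$.
5. TEST$(u_0)$, with $a_3$ at rate $-1/2$ during GROW. WAIT with $r_y=-1$. Then RAISE$(a_3)$ with $r_y=1$.

Step 1 ensures that every pointer family is used in every round. Steps 4 and 5 reset the waiting time and the size of $y$, which would otherwise drift.

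The machine state and the test outcomes are remembered by using separate copies of the phases. Each machine state $q$ has a single first phase, also denoted $q$. A halting state has a phase with no exit.

#### 2.4.4. Analysis of a Round

The *depth* of a variable $x$ is $-\log|x|$. The *gap* of a spare pointer is its depth minus that of the proper pointer in its family. A clock that has just been raised has modulus above a constant $c_0\in(0,1/4)$, and keeps this bound while its rate is $1$. We call such a clock *up*.

Write $\ell=\ell_t$. A state is *regular for step $t$* if the following conditions hold.

- **(R1)** The control rests in the first phase of the current machine state, $a_1$ and $a_3$ are up, and $|z|<e^{-3\ell}$.
- **(R2)** The depths of $y$ and $a_2$ differ from $4\ell$ and $2\ell$, respectively, by less than $\ell/10$.
- **(R3)** Every proper pointer has depth in $(14\ell,18\ell)$, and every gap exceeds $4\ell$.
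- **(R4)** $y=\mu\big(E_0(\tilde u,0,0)+y'\big)$, with $\mu>0$, $\tilde u_0=1$ and $|y'|<e^{-3\ell/2}$.

If stack $i$ has height $m_i$, the *error* of this representation is

$$\max\Big(\max_i8^{m_i}|\tilde u_i-u_i|,\ e^\ell|\tilde u_*-u_*|\Big).$$

**Lemma 5.** *Let $\varepsilon$ be small enough and $t_0$ large enough. Suppose a round starts in a state that is regular for step $t$, with error at most $1/100$. Then, under every fluctuation, it lasts $O(\ell)$ and ends in a state regular for step $t+1$. The error increases by at most $Ce^{-\ell/2}$.*

*Proof.* Write $a\approx b$ for $|a-b|\le C(\varepsilon\ell+1)$. A round has boundedly many phases, so we can choose $\varepsilon$ and $t_0$ to make every such discrepancy below smaller than $\ell/100$. The estimates that follow are proved together, by induction over the phases. Each phase will last $O(\ell)$ and will begin with its guard variable at depth at least $\ell$. By Lemma 4, transitions then take bounded time.

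**Clocks and pointers.** By Lemma 3(a), the logarithmic derivative of a clock is $r_i-a_i^2+O(\varepsilon)$. The same formula holds for a proper pointer, up to the squares of its spares. A gap has derivative

$$p_{\rm proper}^2-p_{\rm spare}^2+O(\varepsilon),$$

so all gaps stay above $3.9\ell$. A spare that is zero stays zero.

It follows that RAISE has duration $\approx$ the initial depth of the raised variable, and that its guard behaves as Lemma 4 requires. A clock or proper pointer that is not being held up changes its depth by $\approx-(\text{rate})\times(\text{duration})$.

If $a_2$ has depth $\tau$ at the start of WAIT, then WAIT lasts $\approx2\tau$ and restores the depths of both clocks up to $\approx$. By (R2) and the resetting described below, $\tau$ always lies in $(1.85\ell,2.15\ell)$. Each PROJECT therefore increases the gaps in its family by at least $3\ell$. It leaves the proper pointer at depth $\approx8\tau$.

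Thus every WAIT lasts at least $3.6\ell$. Outside PROJECT, all pointers are below $e^{-13\ell}$. During PROJECT, all but the active proper pointer are below $e^{-3.5\ell}$. We shall see that $|y|\le e^{-3.8\ell}$ throughout. Lemma 3(b) then gives, outside READ,

$$\tfrac d{dt}|z|\le-2|z|+Ce^{-3.5\ell}.\tag{6}$$

In particular, $|z|=O(e^{-3\ell})$ there.

**Projections.** During PROJECT$(F)$, write $W=W_F$ and let $p$ be the proper pointer. Lemma 3(b) gives

$$\dot y=\big(-p^2(I-\Pi_W)+L(t)+O(e^{-3\ell})\big)y.$$

Let $\alpha(t)$ be the scalar by which $L(t)$ acts on $W$, and put $\kappa=\exp\int\alpha$. Then $\log\kappa\approx0$.

The propagator of $-p^2(I-\Pi_W)+L-\alpha$ is the identity on $W$. It preserves $W^\perp$, where its norm is at most $\exp\int(C\varepsilon-p^2)$. Its norm is thus at most $e^{\ell/100}$ over any subinterval. Over the whole routine, its norm on $W^\perp$ is at most $e^{-3\ell}$. Variation of constants and Grönwall's inequality give

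$$y_{\rm end}=\kappa\big(\Pi_Wy_{\rm start}+O(e^{-2\ell})|y_{\rm start}|\big).\tag{7}$$

In phases outside PROJECT and READ, Lemma 3(c) gives $\dot y=(r_y+\alpha+O(e^{-3\ell}))y$. There the direction of $y$ changes by $O(e^{-2\ell})$, and its depth changes by $\approx-\int r_y$.

**Reading.** Suppose READ starts from $y_0$, of depth between $3.85\ell$ and $4.15\ell$, with

$$Q(y_0)=\sigma Q_0\big(1+O(e^{-\ell/2})\big),\qquad\sigma=\pm1,\qquad Q_0\ge e^{-\ell}|y_0|^2/C.\tag{8}$$

Let $J$ be the integral of $|z|$ since the start of READ. As long as $J$ is bounded, Lemma 3(c) and variation of constants give

$$y=\kappa\big(\Theta y_0+O(e^{-2\ell})|y_0|\big),\qquad\log\kappa\approx0,\qquad\|\Theta-I\|\le C\varepsilon J,\tag{9}$$

where $\Theta$ is a real-linear map of $\mathbb C$.

Until $|z|$ first reaches $e^{-2\ell}$, we have $J=O(\ell e^{-2\ell})$. Moreover $\kappa^2Q_0\ge e^{-10\ell}$, whereas $|y|^3$ and the pointers are below $e^{-11\ell}$. By Lemma 3(c), during this period

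$$\dot z=\big(r_z+\alpha'+O(e^{-2\ell})\big)z+\sigma\kappa^2Q_0\big(1+O(\varepsilon+e^{-\ell/2})\big),$$

with $\alpha'$ real. The kernel in the variation of constants formula is positive, up to a factor $1+O(\ell e^{-2\ell})$.

By the end of the first WAIT, the contribution of the initial value of $z$ is below $e^{-13\ell}$. From then on it is negligible compared with that of the source term. Hence $\arg(\sigma z)=O(\varepsilon+e^{-\ell/2})$. After time $t'$ in GROW, we have $\log|z|\approx\log Q_0+t'$.

Once $|z|\ge e^{-2\ell}$, the source terms are $O(e^{-4\ell}|z|)$, and

$$\dot z=\big(r_z-|z|^2+\alpha'+O(\varepsilon|z|+e^{-3\ell})\big)z.$$

The modulus grows exponentially until it is of order one, so $J$ stays bounded. The argument changes by only $O(\varepsilon+\ell e^{-3\ell})$. The guard with sign $\sigma$ therefore reaches $1$, while the other stays at $0$.

Consequently GROW lasts $\approx\log(1/Q_0)$ and leaves by exit $\sigma$. In the final WAIT, (6) holds again. So $J$ remains bounded, $|z|$ falls below $e^{-3\ell}$, and (9) holds at the end of READ with $\|\Theta-I\|\le C\varepsilon$.

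**The data.** By (2) and (7), MAP$(M)$ applies $M$ up to a positive factor and a relative error $O(e^{-2\ell})$. Each projection retains a fixed fraction of $|y|$, because the matrices $A$ and $A_\lambda^+$ are invertible. By (4), (7) and (9), the last MAP of a TEST removes the effect of $\Theta$. A TEST therefore returns its input, up to a positive factor and an error of the same order. In particular, the depth $Y$ of $y$ is constant up to $\approx$ until the end of the last TEST of the round.

By (R4), the relative error accumulated within the round is $O(e^{-3\ell/2})$. Since the initial error is at most $1/100$, each threshold functional has the correct sign and modulus at least $1/10$. The last coordinate stays within a constant factor of $e^{-\ell}$. Identity (3) now gives (8) at every READ, with the correct sign. Hence the control takes the correct branches.

The new vector $\tilde u$ equals $A\tilde u+O(e^{-3\ell/2})$, where $A$ is the product of the matrices in step 3. A push divides the discrepancy in its coordinate by $8$ and increases the height by one. A pop does the reverse. Dividing $u_*$ by $8$ preserves its relative discrepancy. Since $8^{m_i}\le e^\ell$, the error increases by at most $Ce^{-\ell/2}$.

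The last MAP of the round has the form MAP$(M_A)$, and acts on a vector within relative distance $O(e^{-2\ell})$ of $\Theta W_{F_0}$. By (4), the new remainder $y'$ is $O(e^{-2\ell})$. This restores (R4).

**Resetting the scales.** GROW lasts $\approx2Y+\ell$ in TEST$(u_*)$ and $\approx2Y$ in TEST$(u_0)$. The two tests in step 4 therefore leave $a_3$ at depth $\approx2\ell$. The next two phases transfer this depth to $a_2$.

In step 5, the test leaves $a_3$ at depth $\approx Y$. The WAIT takes $y$ to depth $\approx Y+4\ell$, and the final phase brings it to depth $\approx4\ell$.

Since $\ell_{t+1}=\ell+\log8$, condition (R2) is restored. Every pointer family has been used, which restores (R3). Condition (R1) follows from (6) and Lemma 4. ∎

## 3. Results

We first combine the two lemmas of Section 2.2.

**Theorem 1 (square-root law).** *Let $\Gamma$ be any compact group acting orthogonally on $\mathbb R^d$, and let $r\ge1$, $\varepsilon>0$ and $0<\rho\le1$. Consider an equivariant $C^r$ flow or map whose $\varepsilon$-trajectories stay in a compact convex invariant set, as in Section 2.1. Then there is $C$ such that*

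$$\operatorname{cap}(T)\le C\sqrt T\qquad\text{for all }T\ge1.$$

*Proof.* Consider a flow, and put $B=\lceil\sqrt T\rceil+1$. Let $Z$ be the set of points $\omega=(x_0,b_1,x_1,\dots,b_B,x_B)$ satisfying

$$x_j=x_{j-1}+P(x_{j-1})b_j,\qquad1\le j\le B,$$

and let $\pi\omega=x_0$. There are $O(B)$ variables, and the equations have bounded degree. They are triangular in the $x_j$, so the surjectivity hypothesis of Lemma 2 holds.

Each $x\in X$ determines a point $\omega(x)\in Z$ by $x_j=\varphi_{jB}(x)$ and $b_j=\beta_B(x_{j-1})$. Its norm is at most $e^{O(B)}$. Apply Lemma 2 with $R=e^{O(B)}$ and $\eta=\rho e^{-CB}$, where $C$ is the constant of Lemma 1. The bound in Lemma 2 is then $2^{O(B)}$.

Any larger subset of $X$ contains points $x\ne\tilde x$ such that some $\omega'\in Z$ within $\eta$ of $\omega(x)$ has $x'_0=\tilde x$. Apply Lemma 1 to each block in turn. This gives an $\varepsilon$-trajectory from $\tilde x$ that passes through every $x'_j$ and stays within $\rho$ of $\varphi_t(x)$ until time $B^2\ge T$. The subset is therefore not legible.

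For maps, only Lemma 1 needs replacing. For each $a$, the maps $x\mapsto P_i(P(x)a)$ are equivariant. Expanding them in powers of $a$ gives

$$P(P(x)a)=P(x)M(x,a)$$

with $M$ polynomial. Since $P(x)e_1=x$, we may add $I-M(x,e_1)$ to $M$ and so assume $M(x,e_1)=I$. Then $\det M(x,\cdot)$ is a non-zero polynomial for every $x$. By compactness, within any fixed small distance of $\alpha(x)$ there is an $a$ for which $|\det M(x,a)|$ is bounded below, uniformly on $X$.

From each initial state, choose a reference trajectory using such values $a_t=\alpha(x_t)+e(t)$. Over a block of $B$ steps it satisfies

$$x_B=P(x_0)b,\qquad b=M_0\cdots M_{B-2}\,a_{B-1},\qquad M_t=M(x_t,a_t).$$

Start within $\eta$ of $x_0$ and use the same $e(t)$. The trajectory, the matrices $M_t$ and the vector $b$ change by at most $e^{O(B)}\eta$. The product of the matrices has an inverse of norm $e^{O(B)}$. So any $b'$ within $\eta$ of $b$ is obtained by changing $e(B-1)$ by at most $e^{O(B)}\eta$. The argument for flows now applies with the equations $x_j=P(x_{j-1})b_j$. ∎

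A trajectory *spells* a sequence of machine states $q_0,q_1,\dots$ on coordinates $(h_q)$ if there are disjoint time intervals $I_0<I_1<\cdots$ with two properties. First, $h_q\le0.1$ outside those $I_t$ for which $q_t=q$. Second, $h_{q_t}\ge0.9$ on a subinterval of $I_t$ of length one. We say that step $t$ is *displayed* on that subinterval.

**Theorem 2 (quadratic simulation).** *For every $\nu$ there is a finite group $\Gamma$ with the following property. For every $\nu$-stack machine there are a $\Gamma$-equivariant polynomial flow on a compact convex set, and constants $\varepsilon>0$ and $C$, such that the following holds with $r=3$.*

*Each input $w$ has a rational encoding $x_w$, computable in polynomial time. Every $\varepsilon$-trajectory starting within $2^{-C(|w|+1)}$ of $x_w$ spells the machine's entire sequence of states on $w$. Step $t$ is displayed by time $C(t+|w|+1)^2$.*

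*Proof.* Use (5). Let $u$ encode the initial stacks, put $\ell=\ell_0$, and define $x_w$ by

$$y=e^{-4\ell}E_0(u,0,0),\qquad z=0,\qquad a_1=a_3=1,\qquad a_2=e^{-2\ell}.$$

Set the proper pointers to $e^{-16\ell}$ and the spares to $0$. Set $h_{q_0}=1$ and the other control units to $0$. All states within $2^{-C(|w|+1)}$ of $x_w$ are regular, with error below $1/200$.

Choose $t_0$ so large that $\sum_tCe^{-\ell_t/2}<1/200$. Then Lemma 5 applies to every round, and round $t$ lasts $O(t+|w|+1)$. By Lemma 4 the trajectory spells the states of the machine.

Finally, replace (5) by an equivariant polynomial field within $\varepsilon/2$ in $C^3(X)$, and halve $\varepsilon$. ∎

The group in Theorem 2 is non-abelian. Together with Example 1 below, the next result shows that this is necessary for any polynomial time bound.

**Proposition 3.** *For a flow as in Theorem 1, $\operatorname{cap}(T)=O(\log T)$ as $T\to\infty$ if $\Gamma$ is abelian.*

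*Proof.* Take $f$ polynomial, as in Section 2.2.1. Decompose $\mathbb R^d$ into real or complex subspaces on which $\Gamma$ acts by scalars. Every linear map of one such subspace, over the corresponding field, commutes with $\Gamma$.

Fix a small $\theta>0$ and a large $C_1$. Label each $x\in X$ by its position to within $\theta$. For each component of $\varphi_1(x)$, also record whether its norm is below $e^{-C_1T}$. If it is not, record its direction and the logarithm of its norm to within $\theta$. There are $O(T^d)$ labels.

If $x$ and $x'$ have the same label, some linear map $L$ commuting with $\Gamma$ satisfies

$$\|L\|=O(\theta),\qquad|(I+L)\varphi_1(x')-\varphi_1(x)|=O(e^{-C_1T}).$$

For $0\le t\le1$, put $L_t=I+tL$. The curve $L_t\varphi_t(x')$ follows the equivariant field $v\mapsto L_tf(L_t^{-1}v)+LL_t^{-1}v$, so it is an $\varepsilon$-trajectory when $\theta$ is small. Continue it by the unperturbed flow. By Grönwall's inequality it stays within $\rho$ of $\varphi_t(x)$ until time $T$. A legible set thus contains at most one point with each label. ∎

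### 3.1. Example 1: Reading Out a Stack

Consider a one-stack machine that reports its input. In a state $\#$ it pops a symbol $a$ and moves to a state $q_a$, from which it returns to $\#$. It halts when it finds the stack empty. A network with exact weights, such as that of Carmantini et al. (2017), reports $n$ symbols in $O(n)$ steps.

**Corollary 4.** *In the model of Section 2.1, any system and any encoding need time $\Omega(n^2)$ to make all $2^n$ inputs of length $n$ legible. For $r=3$ and $\rho=1/4$, some flow with finite symmetry does so in time $O(n^2)$. That flow has $\operatorname{cap}(T)=\Theta(\sqrt T)$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, apply Theorem 2 to the reporting machine. Suppose two trajectories, for inputs of length $n$, stay within $1/4$ of each other until the first has displayed all its steps.

Whenever the first displays a state $q$, the second has $h_q>0.1$. The second is therefore in an interval belonging to the same state. Consecutive states differ, so the first sequence of states is a subsequence of the second. The two sequences have equal length, so they coincide, and so do the inputs. ∎

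### 3.2. Example 2: A Universal Network with Fluctuating Shared Weights

Consider the first-order recurrent network

$$v_{t+1}=J_t\,\sigma(v_t)+b_t,\tag{10}$$

where $\sigma$ is a $C^\infty$ non-polynomial activation, such as $\tanh$. Suppose a group permutes the neurons. The weights are *shared* if $J_{\gamma i,\gamma j}=J_{ij}$ and $b_{\gamma i}=b_i$. We impose no other constraint, and no weight is required to vanish.

**Corollary 5.** *For every multi-stack machine there are a finite network (10), a permutation action of the group $\Gamma$ of Theorem 2, and a non-empty open set $\mathcal O$ in the space of shared weights, with the following property.*

*Start the network at a fixed affine image of $x_w$, and choose $(J_t,b_t)\in\mathcal O$ arbitrarily at each step. Then its state stays bounded. Designated neurons follow, to within $1/20$, the coordinates $h_q$ of a trajectory as in Theorem 2, sampled at integer times.*

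*Proof.* Let $\chi$ be a smooth, compactly supported, invariant function equal to $1$ near $X$. Let $\varphi_t$ be the flow of $\chi f$, and put $\Phi=\varphi_1$.

Suppose an equivariant map $\Phi'$ is sufficiently close to $\Phi$ in $C^3(\mathbb R^d)$. Put $\Psi=\Phi^{-1}\circ\Phi'$ and $\Psi_s=\mathrm{id}+s(\Psi-\mathrm{id})$. For $0\le s\le1$, the curve $\varphi_s(\Psi_s(x))$ joins $x$ to $\Phi'(x)$. It follows the field

$$\chi f+(\varphi_s)_*\big((\Psi-\mathrm{id})\circ\Psi_s^{-1}\big),$$

whose second term is equivariant and $C^3$-small. Hence any sequence of such maps, iterated from a point of $X$, samples an $\varepsilon$-trajectory.

Sums $\sum_ia_i\sigma(\langle u_i,x\rangle+\beta_i)$ are dense in $C^3$ on compact sets (Pinkus, 1999, Theorem 4.1). Choose one that approximates $\Phi$ on the support of $\chi$. For each machine state $q$, add a term with $a_i=0$, $\beta_i=0$ and $\langle u_i,x\rangle=h_q$. Index the neurons by pairs $(\gamma,i)$, and define the equivariant maps

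$$\iota(x)_{\gamma,i}=\langle\gamma u_i,x\rangle+\beta_i,\qquad E(v)=\frac1{|\Gamma|}\sum_{\gamma,i}\gamma a_i\,\sigma(v_{\gamma,i}).$$

Then $E\circ\iota$ approximates $\Phi$, and $\iota\circ E$ has the form (10) with shared weights. Nearby shared weights add to $\iota\circ E$ an equivariant map $\Delta_t$ that is $C^3$-small on bounded sets.

We show inductively that $v_t=(\iota+\theta_t)(x_t)$, where $x_t\in X$ and $\theta_t$ is equivariant with $C^3$ norm at most a small fixed $\eta$. Start with $x_0=x_w$ and $\theta_0=0$. Define

$$\Phi_t=\Phi+\chi\cdot\big(E\circ(\iota+\theta_t)-\Phi\big).$$

If the approximation is good enough and $\eta$ is small, then $\Phi_t$ is as close to $\Phi$ as required above. It is also a diffeomorphism whose inverse has uniformly bounded derivatives up to order three. Put

$$x_{t+1}=\Phi_t(x_t),\qquad\theta_{t+1}=\big(\chi\cdot\Delta_t\circ(\iota+\theta_t)\big)\circ\Phi_t^{-1}.$$

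Then $v_{t+1}=(\iota+\theta_{t+1})(x_{t+1})$. For a small enough $\mathcal O$ we have $\|\theta_{t+1}\|_{C^3}\le\eta$, which closes the induction. The points $x_t$ sample an $\varepsilon$-trajectory, and the added neurons equal $h_q(x_t)$ to within $\eta$. ∎

Taking a universal machine gives one finite network that is Turing universal, with quadratic slowdown, for every sequence of weights in $\mathcal O$.

## 4. Discussion and Outlook

We have determined the cost of symbolic computation in bounded systems whose only exact feature is a linear symmetry. Under worst-case fluctuations, no compact group allows more than $O(\sqrt T)$ bits to be read in time $T$. A suitable finite group attains this rate and supports universal computation. In this model Gödel encoding survives the loss of exact weights, but real-time simulation fails even for a single stack.

The two proofs explain the exponent in the same way. In the construction, an operation accurate to $n$ digits takes time proportional to $n$, because unwanted components must be given time to decay. In the upper bound, a block of duration $B$ has the algebraic complexity of a single operation, and its coefficients are reliable to only $O(B)$ digits. The readable information is then $O(B+T/B)$, which is smallest at $B=\sqrt T$.

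The architecture keeps the separation of data, operations and control emphasized by Carmantini et al. (2017). The data reside in $y$, the operations in the pointers, and the control in $h$. Its trajectories pass repeatedly near invariant subspaces, with growing residence times, in line with their suggestion of heteroclinic computation. The data variables have exponentially small amplitude, so they would be almost invisible in a measure such as mean network activity.

The results have several limits. The symmetry must be exact, and initial states need a number of accurate digits linear in the input length. The group, the dimension and $1/\varepsilon$ are very large. Theorem 1 bounds the rate at which information is read out, and does not give a quadratic lower bound for decision problems. It also needs a rich supply of fluctuations. For a polynomial network, changes in its shared coefficients suffice, provided these include the generators $P_i$. We do not prove the bound when only the weights of a fixed first-order network may vary, or when the perturbation is constant in time.

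Two questions seem the most natural next steps. One is to classify the groups that attain the square-root law, and to decide whether rates strictly between $\log T$ and $\sqrt T$ occur. The other is whether the law persists when worst-case fluctuations are replaced by random ones.
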